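\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Hd}{\mathcal{H}^{d-1}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}

\title{The Price of Lipschitz Feedback in Optimal Probability Density Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maximum principles and neural network solvers for probability density control often use vector fields with Lipschitz constant at most $M$, although optimal swarms split and optimal fields are discontinuous. We determine how much reward this restriction costs, for quadratic control cost and nonlocal rewards that need not be concave. The gap is of order at most $M^{-2}$. If shocks are simple, meaning that almost every shock point has only two optimal routes, then $M^2$ times the gap converges to $1/24$ times the integral of the cubed velocity jump over the initial shock, weighted by the initial density. No smoothness of the shock is assumed. An explicit feedback attains this limit, and the Lipschitz bound selects the optimal solutions for which the integral is least. We also determine the role of the dimension $d$. For a Gaussian initial density and a fixed small accuracy $\varepsilon$, a Lipschitz constant of order $\varepsilon^{-1}\log d$ is sufficient, and in the worst case necessary.
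\end{abstract}

{\small\noindent\textbf{Keywords:} High-dimensional control, Lipschitz feedback, Optimal probability control, Optimality gap, Shock set.}

\section{Introduction}
\label{sec:intro}

A large swarm of robots or vehicles can be steered by one vector field $u$, which each agent evaluates at its own state. The states $x_i(t)\in\R^d$ then obey $\dot x_i=u_t(x_i)$, and the swarm is described by a probability density $\rho_t$. Apart from control energy, a typical objective penalizes closeness to obstacles and to other agents, and rewards the final state:
\begin{equation}
\label{eq:typical}
F(\rho)=-\int \beta\,d\rho-\iint\frac{\kappa}{\epsilon+|x-y|^2}\,d\rho(x)\,d\rho(y),\qquad G(\rho)=\int g\,d\rho .
\end{equation}
Let $U_M$ be the set of fields that are $M$-Lipschitz in space. We consider the problem
\begin{subequations}
\label{eq:problem}
\begin{align}
V_M:=\sup_{u\in U_M}\quad & I[u]:=\int_0^T\Big(F(\rho_t)-\frac12\int|u_t|^2\rho_t\,dx\Big)dt+G(\rho_T),\\
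\text{s.t.}\quad&\partial_t\rho_t+\nabla\cdot(\rho_tu_t)=0,\qquad \rho_0=p .
\end{align}
\end{subequations}

Gaby and Ye \cite{GY} derive a maximum principle and a Hamilton--Jacobi--Bellman equation for such problems, and compute controls with neural networks in dimensions up to $100$. Their notion of optimality is relative to the bound $M$. This bound matters: in front of an obstacle, arbitrarily close agents should leave in different directions, and no Lipschitz field lets them do so. Let $V_\infty$ be the value of \eqref{eq:problem} without any regularity constraint. Two questions arise. How large is the gap $V_\infty-V_M$? How fast must $M$ grow with $d$ to keep it small?

We answer the second question in Theorem \ref{thm:dim}. For a standard Gaussian $p$,
\begin{equation}
\label{eq:intro-dim}
V_\infty-V_M\le \frac{C\log (2d)}{M}\quad\text{for all }M,\qquad\qquad V_\infty-V_M\le \frac{Cd}{M^2}\quad\text{for }M\ge Cd,
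\end{equation}
with $C$ independent of $d$. One smooth example in each large dimension matches the first bound for $\log d\le M\le d^{\theta}$, with any fixed $\theta<1$, and the second bound in its whole range.

We answer the first question in Theorem \ref{thm:main}. Each solution of the unconstrained problem has an adjoint function $\phi$, and its initial velocity $\nabla\phi_0$ jumps across a set $J$. If almost every point of $J$ has only two optimal routes, then
\begin{equation}
\label{eq:intro-main}
\lim_{M\to\infty}M^2\,(V_\infty-V_M)=\min\ \frac1{24}\int_J|\nabla\phi_0^+-\nabla\phi_0^-|^3\,p\,d\Hd ,
\end{equation}
where the minimum runs over the unconstrained solutions. The condition on routes cannot be dropped. For agents that do not interact, it holds for all but countably many $T$. For concave rewards such as \eqref{eq:typical}, we show without this condition that the gap has exact order $M^{-2}$ if and only if the integral is positive (Theorem \ref{thm:concave}).

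These results have two features. (i) The lower bounds hold for every $M$-Lipschitz field, so they apply to any parameterization and training method that respects the bound. (ii) The upper bounds come from one construction, a convex envelope applied to the adjoint function, and in \eqref{eq:intro-main} it attains the best constant.

\section{Related Work}
\label{sec:related}

A Lipschitz bound on the controls is a common hypothesis in mean-field control. It is used for mean-field limits in \cite{FS} and for maximum principles in \cite{BR19,GY}. The problem without this bound, and its formulation by measures on paths, are studied in \cite{FLOS,CLOS}. That Lipschitz fields cannot split mass is also the obstruction to exact controllability in \cite{DMR}.

Bonnet and Rossi \cite{BR21} ask whether Lipschitz regularity holds intrinsically. They prove that it does when the control cost is sufficiently convex relative to the horizon and the other data. The gap then vanishes for large $M$. We study the complementary situation, in which shocks occur. Kunisch and V\'asquez-Varas \cite{KV} construct smooth, nearly optimal feedbacks for a single agent by mollifying a nonsmooth value function or its Moreau envelope, and prove $L^p$ error bounds for them. We are not aware of earlier work that identifies the best reward attainable with a given Lipschitz constant in the presence of shocks, or its dependence on the dimension.

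Several of our tools are borrowed. The envelope is the regularization of Lasry and Lions \cite{LL}; see also \cite{KK}. Its compatibility with Hamilton--Jacobi equations, and the use of touching paraboloids along optimal paths, are familiar from weak KAM theory \cite{Be}. Tsimpos, Ren, Zech and Marzouk \cite{TRZM} show that rescheduling time lowers exponentially the Lipschitz constant needed to realize a given smooth transport map. We use such a schedule for the first bound in \eqref{eq:intro-dim}. The last step of the lower bound in \eqref{eq:intro-main} combines the Modica--Mortola argument \cite{MM} with the blow-up method \cite{FM}. Cubic jump costs are known from the Aviles--Giga functional \cite{JK}, which is a different, static problem.

\section{Theory of Lipschitz-Constrained Probability Control}
\label{sec:theory}

We write $p(E)=\int_Ep\,dx$. The distance $W_1$ is the Wasserstein distance on the set $\mathcal P_1$ of probability measures on $\R^d$ with finite first moment. A function $\varphi$ is $\lambda$-semiconvex if $\varphi+\frac\lambda2|x|^2$ is convex, and $\partial\varphi$ is then its subdifferential. It is $\lambda$-semiconcave if $-\varphi$ is $\lambda$-semiconvex. The admissible set is
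\[
U_M=\Big\{u:[0,T]\times\R^d\to\R^d\text{ Borel}:\ \Lip(u_t)\le M\ \ \forall\,t,\ \ \int_0^T|u_t(0)|^2dt<\infty\Big\}.
\]
The flow of $u\in U_M$ is denoted by $X_t(a)$. Both $X_t$ and its inverse are $e^{Mt}$-Lipschitz, and $\rho_t=(X_t)_\#p$. The following assumption is in force throughout.

\begin{assumption}
\label{ass}
There are $L\ge1$ and $D\ge d$ with the following properties. For $H\in\{F,G\}$ and $\mu\in\mathcal P_1$ there is a function $H'[\mu]$ on $\R^d$, normalized to vanish at the origin, such that:
\begin{enumerate}
\item[(i)] $H(\nu)-H(\mu)=\int_0^1\int H'[(1-s)\mu+s\nu]\,d(\nu-\mu)\,ds$.
\item[(ii)] $H'[\mu]$ is $L$-Lipschitz and $L$-semiconvex.
\item[(iii)] $\Lip(H'[\mu]-H'[\nu])\le L\,W_1(\mu,\nu)$.
\end{enumerate}
The initial density satisfies:
\begin{enumerate}
\item[(iv)] $p$ has a finite second moment, and $p\le q$ for some $q>0$ with $\int q\le2$ and $\Lip(\log q)\le D$.
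\end{enumerate}
\end{assumption}

We set $\Lambda=L(1+T)$. In this section $C$ denotes constants that depend only on $L$ and $T$.

The rewards \eqref{eq:typical} satisfy (i)--(iii) if $-\beta$ and $g$ are Lipschitz and semiconvex. This covers the interaction and the cylindrical obstacle of \cite{GY}. A quadratic terminal reward must be continued with linear growth outside a ball. These rewards are concave for $\kappa\ge0$, because the kernel is a mixture of Gaussians.

Every continuous density with exponential decay satisfies (iv): take $q(x)=\sup_yp(y)e^{-D|x-y|}$ with $D$ large. The standard Gaussian satisfies (iv) with $D=\max\{d,4\}$. To see this, let $R=2\sqrt d$, and take $q=p$ for $|x|\le R$ and $q=(2\pi)^{-d/2}e^{R^2/2-R|x|}$ for $|x|>R$. The latter is at most $(2\pi)^{-d/2}e^{-\sum_i|x_i|}$, whose integral is less than $1$.

\subsection{The Unconstrained Problem}

\begin{definition}[Plan]
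A \emph{plan} is a probability measure $\eta$ on $C([0,T];\R^d)$, with time marginals $\eta_t$, such that $\eta_0=p$ and $\mathcal K[\eta]:=\frac12\iint|\dot\gamma_t|^2dt\,d\eta<\infty$. We set
\[
I[\eta]=\int_0^TF(\eta_t)\,dt+G(\eta_T)-\mathcal K[\eta],\qquad V_\infty=\sup_\eta I[\eta].
\]
\end{definition}

We identify $u\in U_M$ with the law of its trajectories. By the superposition principle \cite[Theorem 8.2.1]{AGS} and Jensen's inequality, $V_\infty$ is also the supremum in \eqref{eq:problem} over all Borel fields and all corresponding measure solutions.

\begin{lemma}
\label{lem:compact}
We have $0\le V_\infty-V_M\le\Lambda^2T/2$. If $I[\eta^k]\to V_\infty$, then a subsequence converges narrowly to an optimal plan $\eta$, with $\sup_tW_1(\eta^k_t,\eta_t)\to0$.
\end{lemma}

\begin{proof}
The functionals $F$ and $G$ are $L$-Lipschitz for $W_1$, and $W_1(\eta_t,\eta_s)^2\le2\mathcal K[\eta]\,|t-s|$. Hence $I[\eta]\le I[0]+\Lambda\sqrt{2T\mathcal K[\eta]}-\mathcal K[\eta]$, where $I[0]$ is the reward of the zero field. This gives the first claim and bounds $\mathcal K[\eta^k]$. So the plans are tight, and their marginals are equicontinuous in time with bounded second moments. Since $\mathcal K$ is lower semicontinuous, any limit is optimal.
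\end{proof}

\begin{definition}[Adjoint function and loss]
By \emph{data} we mean a pair $(f,g)$ such that $f$ is continuous on $[0,T]\times\R^d$, and $g$ and all $f_t$ are $L$-Lipschitz and $L$-semiconvex. Their \emph{adjoint function} is
\[
\phi_t(x)=\max_{\gamma_t=x}j_t(\gamma),\qquad j_t(\gamma)=\int_t^T\Big(f_s(\gamma_s)-\frac12|\dot\gamma_s|^2\Big)ds+g(\gamma_T).
\]
Maximizers are called \emph{optimal paths}. The \emph{loss} of the agent starting at $a$ under $u\in U_M$ is
\begin{equation}
\label{eq:loss}
\ell_t(a)=\phi_0(a)-\int_0^t\Big(f_s(X_s(a))-\frac12|\dot X_s(a)|^2\Big)ds-\phi_t(X_t(a)),\qquad \ell=\ell_T .
\end{equation}
\end{definition}

By dynamic programming, $\ell_t$ is nonnegative and nondecreasing in $t$. The \emph{data of a plan} $\eta$ are $f_t=F'[\eta_t]$ and $g=G'[\eta_T]$. With these data, Assumption \ref{ass} (i) and (iii) give, for any plan $\eta'$,
\begin{equation}
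\label{eq:linearize}
\Big|I[\eta']-I[\eta]-\int j_0\,d(\eta'-\eta)\Big|\le\Lambda\sup_tW_1(\eta'_t,\eta_t)^2 .
\end{equation}
The next lemma collects standard facts \cite{CS}. We recall the arguments to show that the constants do not depend on $d$.

\begin{lemma}
\label{lem:basic}
For any data the following hold.
\begin{enumerate}
\item[(i)] $\phi_t$ is $\Lambda$-Lipschitz and $\Lambda$-semiconvex, and $\phi$ is locally Lipschitz in $(t,x)$.
\item[(ii)] Optimal paths satisfy $|\dot\gamma|\le\Lambda$, $\Lip(\dot\gamma)\le L$, and $\dot\gamma_s\in\partial\phi_s(\gamma_s)$ for $s<T$.
\item[(iii)] If data converge locally uniformly, so do their adjoint functions. Optimal paths from points $(t_k,x_k)\to(0,x)$ then converge in $C^1$, along a subsequence, to an optimal path from $(0,x)$.
\item[(iv)] For $u\in U_M$, almost every $a$, and all $t$,
\begin{equation}
\label{eq:loss-id}
\ell_t(a)=\frac12\int_0^t|u_s-\nabla\phi_s|^2(X_s(a))\,ds .
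\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Writing paths as $x+\xi$ with $\xi_t=0$ shows that $\phi_t$ is a supremum of $\Lambda$-Lipschitz, $\Lambda$-semiconvex functions. Comparing an optimal $\gamma$ with $\gamma+\epsilon\xi$ gives $|\int\dot\gamma\cdot\dot\xi|\le L\int|\xi|+L|\xi_T|$. Hence $|\ddot\gamma|\le L$ and $|\dot\gamma_T|\le L$. The competitor $\gamma_r+(1-(r-s)/h)_+z$ with $h=|z|^{1/2}$ gives
\[
\phi_s(\gamma_s+z)\ge\phi_s(\gamma_s)+\dot\gamma_s\cdot z-O(|z|^{3/2}).
\]
This proves (ii). These bounds yield the Lipschitz continuity in time, and (iii) by the Arzel\`a--Ascoli theorem. By dynamic programming, $\partial_t\phi+\frac12|\nabla\phi|^2+f=0$ wherever $\phi$ is differentiable. Since $X_s$ is bi-Lipschitz, $(s,X_s(a))$ is such a point for almost every $(s,a)$. Differentiating \eqref{eq:loss} in $t$ gives (iv).
\end{proof}

\subsection{The Envelope Feedback}

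\begin{definition}[Envelope]
The \emph{$m$-envelope} of a Lipschitz function $\varphi$ is its least $m$-semiconcave majorant,
\[
\psi=\tfrac m2|x|^2-\operatorname{conv}\big(\tfrac m2|x|^2-\varphi\big),
\]
where $\operatorname{conv}$ denotes the convex envelope. We write $\psi^m_t$ for the $m$-envelope of $\phi_t$ and set $A^m_t=\{\psi^m_t>\phi_t\}$. The \emph{envelope feedback} is $u_t=\nabla\psi^M_t$.
\end{definition}

\begin{lemma}
\label{lem:env}
Let $\varphi$ be $\Lambda$-Lipschitz and $\lambda$-semiconvex with $0\le\lambda\le m$. Let $\psi$ be its $m$-envelope and $A=\{\psi>\varphi\}$.
\begin{enumerate}
\item[(i)] $|\nabla\psi|\le\Lambda$ and $-\lambda \le\nabla^2\psi\le m$. In particular, $\Lip(\nabla\psi)\le m$.
\item[(ii)] $x\notin A$ if and only if some $m$-semiconcave majorant of $\varphi$ equals $\varphi$ at $x$. At such points $\varphi$ is differentiable and $\nabla\varphi=\nabla\psi$.
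\item[(iii)] $\nabla\psi(x)$ is a convex combination of vectors $\nabla\varphi(x_i)$ with $|x_i-x|\le2\Lambda/m$.
\item[(iv)] $m\one_A\le\Delta\psi+\lambda d$ almost everywhere.
\item[(v)] If such functions $\varphi$ converge locally uniformly, then so do $\psi$ and $\nabla\psi$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $\frac m2|x|^2-\varphi$ is superlinear, so Carath\'eodory's theorem gives
\begin{equation}
\label{eq:cara}
\psi(x)=\max\Big\{\sum_{i=0}^d\theta_i\Big(\varphi(x+z_i)-\frac m2|z_i|^2\Big):\ \theta_i\ge0,\ \sum\theta_i=1,\ \sum\theta_iz_i=0\Big\}.
\end{equation}
Thus $\psi$ is $\Lambda$-Lipschitz and $\lambda$-semiconvex. It is $m$-semiconcave by definition, which proves (i). Claim (ii) follows from the minimality of $\psi$ and the semiconvexity of $\varphi$.

Take a maximizer in \eqref{eq:cara}, discard the terms with $\theta_i=0$, and let $x_i=x+z_i$. The affine function supporting the convex envelope at $x$ touches $\frac m2|\cdot|^2-\varphi$ at every $x_i$. Hence $x_i\notin A$, and $\nabla\psi-m\,\mathrm{id}$ is constant on the convex hull of the $x_i$. This gives $\nabla\varphi(x_i)=\nabla\psi(x)+mz_i$, and (iii) follows. If $x\in A$, then some $z_i\neq0$, so $m$ is an eigenvalue of $\nabla^2\psi(x)$ whenever this matrix exists. All eigenvalues are at least $-\lambda$, which proves (iv). Finally, \eqref{eq:cara} may be restricted to $|z_i|\le2\Lambda/m$. Together with (i), this proves (v).
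\end{proof}

By (iv) and integration by parts, for $m\ge\Lambda$,
\begin{equation}
\label{eq:massA}
m\int_{A^m_t}q\,dx\le\int(\Delta\psi^m_t+\Lambda d)\,q\,dx\le\Lambda(D+d)\int q\,dx\le4\Lambda D .
\end{equation}
The next lemma shows that optimal paths never enter the set where the envelope differs from $\phi$.

\begin{lemma}
\label{lem:invariant}
Let $\gamma$ be an optimal path from $(t,x)$. Let $k\ge\Lambda$ be a $C^1$ function with $\dot k+k^2\ge L$, and suppose $x\notin A_t^{k(t)}$. Then
\begin{equation}
\label{eq:invariant}
\gamma_s\notin A_s^{k(s)}\quad\text{and}\quad\dot\gamma_s=\nabla\psi_s^{k(s)}(\gamma_s)\qquad\text{for }t<s<T .
\end{equation}
For $k(s)=\Lambda+1/(s-t)$, \eqref{eq:invariant} holds without any condition on $x$.
\end{lemma}

\begin{proof}
Let $\theta_r=\exp(-\int_r^sk)$. Dynamic programming along the path $\gamma_r+\theta_rz$ gives
\[
\phi_s(\gamma_s+z)\le\psi_t^{k(t)}(x+\theta_tz)+\int_t^s\Big(\frac12|\dot\gamma_r+\dot\theta_rz|^2-f_r(\gamma_r+\theta_rz)\Big)dr ,
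\]
with equality at $z=0$. The right-hand side is semiconcave in $z$ with constant
\[
k(t)\theta_t^2+\int_t^s(k^2+L)\theta^2dr\le k(t)\theta_t^2+\int_t^s\frac{d}{dr}(k\theta^2)\,dr=k(s).
\]
Now apply Lemma \ref{lem:env} (ii) and Lemma \ref{lem:basic} (ii). For the last claim, note that $\dot k+k^2\ge\Lambda^2\ge L$, and that $\theta_r$ and $k(r)\theta_r^2$ tend to $0$ as $r\downarrow t$. The same argument applies with the first term replaced by $\phi_t(x)$.
\end{proof}

If $\gamma,\gamma'$ are optimal paths from $(0,x)$, the last claim shows that $e^{-\Lambda s}|\gamma_s-\gamma'_s|/s$ is nonincreasing. So \emph{an optimal path is determined by its initial point and velocity}. In particular, wherever $\phi_0$ is differentiable there is a unique optimal path $Y(a)$ from $(0,a)$, and $Y$ is continuous on that set. An optimal plan $\eta$ satisfies
\begin{equation}
\label{eq:etaY}
\eta=Y_\#p
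\end{equation}
for its own data. Indeed, \eqref{eq:linearize} with $\eta'=(1-\epsilon)\eta+\epsilon Y_\#p$ and $\epsilon\to0$ shows that $\eta$-almost every path is optimal.

The envelope feedback expands volume at a rate close to $M$ wherever it is not optimal. This forces agents to leave that region exponentially fast.

\begin{proposition}
\label{prop:exit}
Let $M\ge4\Lambda D$ and let $u$ be the envelope feedback. Let $\sigma(a)$ be the first time at which $X_t(a)\notin A_t^M$, or $T$ if there is none. Then $X(a)$ is an optimal path on $[\sigma(a),T]$, and
\begin{equation}
\label{eq:exit}
p(\sigma>t)\le\frac{4\Lambda D}{M}e^{-Mt/2},\qquad\int(\ell-\ell_t)\,p\,da\le\frac{16\Lambda^3D}{M^2}e^{-Mt/2}.
\end{equation}
\end{proposition}

\begin{proof}
By Lemma \ref{lem:invariant} with $k\equiv M$, an optimal path from $(\sigma,X_\sigma)$ solves the same Lipschitz differential equation as $X$, so the two coincide. For almost every $a$ with $\sigma(a)>t$, Liouville's formula and Lemma \ref{lem:env} (iv) give
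\[
\det\nabla X_t(a)=\exp\int_0^t\Delta\psi^M_s(X_s(a))\,ds\ge e^{(M-\Lambda d)t}.
\]
Since $|u|\le\Lambda$, we also have $p(a)\le e^{\Lambda Dt}q(X_t(a))$. A change of variables yields
\[
p(\sigma>t)\le e^{(2\Lambda D-M)t}\int_{A^M_t}q\,dx ,
\]
and the first bound follows from \eqref{eq:massA}. The second follows by integration, because $\ell-\ell_t\le2\Lambda^2(\sigma-t)_+$ by \eqref{eq:loss-id}.
\end{proof}

\subsection{The Optimality Gap in High Dimensions}

We first remove the interaction. The error term in \eqref{eq:linearize} would spoil the dependence on $D$, so we linearize along a secant instead.

\begin{lemma}
\label{lem:fixed}
Suppose a rule assigns to all data a field $u\in U_M$ with $|u|\le\Lambda$ and $\int\ell\,p\,da\le\varepsilon$. Suppose the rule is continuous for locally uniform convergence. Then $V_\infty-V_M\le\varepsilon$.
\end{lemma}

\begin{proof}
Fix an optimal plan $\eta$. Let $\mathcal C$ be the set of curves $\rho:[0,T]\to\mathcal P_1$ that are $\Lambda$-Lipschitz for $W_1$ and have second moments at most $2\int|x|^2p+2\Lambda^2T^2$. This set is convex. It is compact for the distance $\sup_tW_1$, which is induced by a norm. To $\rho\in\mathcal C$ we associate the data
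\[
f_t=\int_0^1F'[(1-s)\rho_t+s\eta_t]\,ds,\qquad g=\int_0^1G'[(1-s)\rho_T+s\eta_T]\,ds ,
\]
then the field $u$ given by the rule, and then the curve $(X_t)_\#p$. This defines a continuous map from $\mathcal C$ to itself, which has a fixed point by Schauder's theorem. At a fixed point, Assumption \ref{ass} (i) gives
\[
I[\eta]-I[u]=\int j_0\,d\eta-\int j_0(X(a))\,p\,da\le\int\big(\phi_0(a)-j_0(X(a))\big)p\,da\le\varepsilon .\qedhere
\]
\end{proof}

\begin{theorem}[Optimality gap in high dimensions]
\label{thm:dim}
\leavevmode
\begin{enumerate}
\item[(i)] For every $M>0$, $\ V_\infty-V_M\le C\min\{1,\,M^{-1}\log(2D)\}$.
\item[(ii)] For $M\ge4\Lambda D$, $\ V_\infty-V_M\le16\Lambda^3D\,M^{-2}$.
\item[(iii)] Let $d\ge144$, $T=1$, $F=0$, and let $p$ be the standard Gaussian, so that $D=d$. There is a smooth $g$, with gradient and Hessian bounded in operator norm by an absolute constant, such that for $G(\rho)=\int g\,d\rho$ and all $M\ge1$,
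\[
V_\infty-V_M\ge c\,\min\Big\{1,\ \frac1M\log\Big(1+\frac dM\Big)\Big\}.
\]
Here $c>0$ is an absolute constant.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) By Lemma \ref{lem:compact} we may assume $M\ge2\Lambda$. Let $h=1/(DM)$ and $k(r)=\Lambda+1/(r+h)$. Define a clock $r(t)$ and a field $u$ by
\[
r(0)=0,\qquad\dot r=\min\{1,\,M(r+h)/2\},\qquad u_t=\dot r(t)\,\nabla\psi_{r(t)}^{k(r(t))}.
\]
Then $\Lip(u_t)\le\dot r\,k(r)\le\Lambda+M/2\le M$. We have $\dot r=1$ after the time $t_1=2M^{-1}\log(2D)$, so $0\le t-r(t)\le t_1$.

If $a\notin A_0^{k(0)}$, then $X_t(a)=Y_{r(t)}(a)$ by Lemma \ref{lem:invariant}. This path uses no more energy than $Y(a)$ and stays within $\Lambda t_1$ of it. Hence $\ell(a)\le\Lambda^2t_1$. The remaining agents have mass at most $4\Lambda/M$ by \eqref{eq:massA}, and loss at most $2\Lambda^2T$ by \eqref{eq:loss-id}. The field depends continuously on the data by Lemmas \ref{lem:basic} (iii) and \ref{lem:env} (v), so Lemma \ref{lem:fixed} applies.

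(ii) Apply Lemma \ref{lem:fixed} to the envelope feedback, and use \eqref{eq:exit} with $t=0$.

(iii) Let $Z\subset\R^d$ be a maximal set of points at mutual distances at least $1$. Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ near $0$ and vanishes on $[1/8,\infty)$. Let $g(x)=\sum_{z\in Z}\chi(|x-z|)$. Every point is within distance $1$ of $Z$, so $\phi_0\ge1/2$ for the data $(0,g)$. For $u\in U_M$ we have $V_\infty-I[u]=\int\ell\,p\,da$. With $Q_t(a)=a+u_t(X_t(a))$,
\[
\ell(a)=\Big[\phi_0(a)-g(X_1)+\frac12|X_1-a|^2\Big]+\frac12\int_0^1|Q_t-X_1|^2dt .
\]
The bracket is nonnegative. It is at least $1/2$ unless some $z\in Z$ satisfies $|X_1-z|\le1/8$ and $|a-z|\le2$. Define
\[
S^z_t=\{a:|Q_t(a)-z|\le1/4,\ |a-z|\le2\},\qquad S_t=\bigcup_{z\in Z}S^z_t .
\]
In both cases $\ell(a)\ge\frac1{128}|\{t:a\notin S_t\}|$. Therefore
\begin{equation}
\label{eq:St}
V_\infty-I[u]\ge\frac1{128}\int_0^1\big(1-p(S_t)\big)dt .
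\end{equation}

Since $\Lip(Q_t)\le2Me^{Mt}$, the sets $S^z_t$ are at mutual distances at least $e^{-Mt}/(4M)$. Let $\epsilon=\min\{1/d,\,e^{-Mt}/(9M)\}$, and define $\Pi(a)=a+\frac\epsilon2(a-z)$ on $S^z_t$. This map moves points by at most $\epsilon$, so it is injective on $S_t$. Its Jacobian is at least $1+\epsilon d/2$, and $p(\Pi(a))\ge p(a)(1-\epsilon|a|-\epsilon^2/2)$. As $p(\Pi(S_t))\le1$ and $d\ge144$,
\[
p(S_t)\le\frac1{1+\epsilon d/2}+2\epsilon\sqrt d\le1-\frac{\epsilon d}3+2\epsilon\sqrt d\le1-\frac{\epsilon d}6 .
\]
So the right-hand side of \eqref{eq:St} is at least $c\int_0^1\min\{1,\omega e^{-Mt}\}dt$, where $\omega=d/M$. If $\omega\le e$, the integrand is at least $\omega e^{-2}$ on $[0,1/M]$. If $\omega>e$, it equals $1$ for $t\le M^{-1}\log\omega$. In both cases the claim follows.
\end{proof}

For a standard Gaussian $p$ and a fixed small $\varepsilon$, parts (i) and (iii) show that the least $M$ guaranteeing $V_\infty-V_M\le\varepsilon$ has exact order $\varepsilon^{-1}\log d$ as $d\to\infty$.

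\section{Exact Asymptotics of the Optimality Gap}
\label{sec:exact}

In this section $p$ is continuous and $h=1/M$. Constants may depend on the problem, but not on $M$.

\subsection{Structure of the Shock Set}

\begin{definition}[Shock set and shock energy]
Consider the data of an optimal plan $\eta$. Let $K(x)$ be the compact set of initial velocities of optimal paths from $(0,x)$. The \emph{shock set} is $J=\{\#K\ge2\}$, and we write $J_2=\{\#K=2\}$. The \emph{shock energy} of $\eta$ is
\[
\Scal(\eta)=\frac1{24}\int_J(\diam K(x))^3\,p(x)\,d\Hd(x).
\]
We say that $\eta$ has \emph{simple shocks} if $\int_{J\setminus J_2}p\,d\Hd=0$.
\end{definition}

\begin{lemma}
\label{lem:blowup}
For every $x$, locally uniformly in $(s,y)\in[0,\infty)\times\R^d$ as $h\to0$,
\[
\phi^h_s(y):=\frac{\phi_{hs}(x+hy)-\phi_0(x)}h+sf_0(x)\ \longrightarrow\ \Phi_s(y):=\max_{v\in K(x)}\Big(v\cdot y-\frac s2|v|^2\Big).
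\]
\end{lemma}

\begin{proof}
The functions $\phi^h$ are locally equi-Lipschitz, so pointwise convergence suffices. Let $\gamma$ be optimal from $(0,x)$ with initial velocity $v$. Then
\[
\phi_{hs}(\gamma_{hs})=\phi_0(x)+hs\big(\tfrac12|v|^2-f_0(x)\big)+o(h).
\]
By Lemma \ref{lem:basic} (i) and (ii), $\phi_{hs}(x+hy)\ge\phi_{hs}(\gamma_{hs})+hv\cdot(y-sv)-O(h^2)$. Hence $\liminf\phi^h_s(y)\ge\Phi_s(y)$.

Conversely, let $v_h$ be the initial velocity of an optimal path from $(hs,x+hy)$. Dynamic programming along a straight line and the same lemma give
\begin{align*}
\phi_0(x)&\ge hs\big(f_0(x)-\tfrac12|v_h|^2\big)+\phi_{hs}(x+hsv_h)-o(h),\\
\phi_{hs}(x+hsv_h)&\ge\phi_{hs}(x+hy)+hv_h\cdot(sv_h-y)-O(h^2).
\end{align*}
Hence $\phi^h_s(y)\le v_h\cdot y-\frac s2|v_h|^2+o(1)$. All cluster points of $v_h$ lie in $K(x)$ by Lemma \ref{lem:basic} (iii).
\end{proof}

We record three consequences.

First, by semiconvexity, $\nabla\phi_0$ has locally bounded variation, and subgradients of $\phi_0$ at $x+hy$ converge to $\nabla\Phi_0(y)$ whenever the latter exists. So $J$ is the approximate discontinuity set of $\nabla\phi_0$. By the Federer--Vol'pert theorem \cite[Theorem 3.78]{AFP}, $J$ is countably $\Hd$-rectifiable. Moreover, at $\Hd$-almost every point of $J$ there are one-sided limits $\nabla\phi_0^\pm$ along the normal $n$, and the restriction of $\nabla^2\phi_0$ to $J$ is $(\nabla\phi_0^+-\nabla\phi_0^-)\otimes n\,\Hd$. At such a point $\Phi_0$ is the support function of the segment $[\nabla\phi_0^-,\nabla\phi_0^+]$. Thus the jump is parallel to $n$ and has length $\diam K$. The nonnegative measure $\mu:=\Delta\phi_0+\Lambda d\,dx$ therefore satisfies
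\begin{equation}
\label{eq:mu}
\mu|_J=\diam K\ \Hd|_J,\qquad\int q\,d\mu\le4\Lambda D,
\end{equation}
where the bound is proved as in \eqref{eq:massA}. In particular $\Scal(\eta)$ is finite, and it is the quantity minimized in \eqref{eq:intro-main}.

Second, for controls $u^M\in U_M$ define the rescaled paths $Z^h_s=M(X_{hs}(x+hy)-x)$. If these stay bounded on $[0,S]$, then \eqref{eq:loss} gives
\begin{align}
M\ell_{Sh}(x+hy)&=\Phi_0(y)+\frac12\int_0^S|\dot Z^h_s|^2ds-\Phi_S(Z^h_S)+o(1)\nonumber\\
&=\min_{v\in K(x)}\Big\{\Phi_0(y)-v\cdot y+\frac12\int_0^S|\dot Z^h_s-v|^2ds\Big\}+o(1).\label{eq:cell}
\end{align}

Third, for $x\in J_2$ write $K(x)=\{v^+,v^-\}$ with $v^\pm=\bar v\pm bn$, $|n|=1$ and $0<b\le\Lambda$. Then
\[
\Phi_s(y)=\bar v\cdot y+b|\zeta|-\tfrac s2(|\bar v|^2+b^2),\qquad\zeta=n\cdot(y-s\bar v).
\]
The $1$-envelope of $\Phi_s$ replaces $b|\zeta|$ by $(\zeta^2+b^2)/2$ for $|\zeta|<b$. The rescaling turns $\psi^M_{hs}$ into the $1$-envelope of $\phi^h_s$. By Lemma \ref{lem:env} (v), locally uniformly in $(s,y)$,
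\begin{equation}
\label{eq:profile}
\nabla\psi^M_{hs}(x+hy)\to\bar v+\max\{-b,\min\{\zeta,b\}\}\,n .
\end{equation}
Also, if $|n\cdot y|<b$, then $x+hy\in A^M_0$ for all large $M$.

\subsection{Upper Bound by the Envelope Feedback}

The shock set may be dense, and $\nabla^2\phi_0$ may have a Cantor part. The next lemma nevertheless allows us to integrate the pointwise limits above.

\begin{lemma}
\label{lem:conc}
Let $\eta$ have simple shocks. Let $w_M:\R^d\to[0,C_0]$ be Borel functions that vanish outside $A_0^M$. Suppose that:
\begin{enumerate}
\item[(a)] $w_M(a)\to0$ as $M\to\infty$ and $a\to x$, for every $x\notin J$;
\item[(b)] $w_M(x+hy)\to w(x,n\cdot y)$ for every $x\in J_2$ and every $y$ with $n\cdot y\ne0$.
\end{enumerate}
Then
\[
\limsup_{M\to\infty}M\int w_M\,p\,da\le\int_{J_2}\int_\R w(x,\zeta)\,d\zeta\ p(x)\,d\Hd(x).
\]
\end{lemma}

\begin{proof}
Fix $\epsilon>0$. By rectifiability and \eqref{eq:mu}, there are finitely many disjoint compact sets $\Gamma_i\subset J_2$ and unit vectors $\nu_i$ with the following properties. Each $\Gamma_i$ lies in a $C^1$ graph over $\nu_i^\perp$ whose normal on $\Gamma_i$ is $\pm n$. We have $|n\cdot\nu_i|\ge1/2$ on $\Gamma_i$. The union $\Gamma$ satisfies $\int_{J\setminus\Gamma}p\,d\mu<\epsilon$.

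Let $N_M=\bigcup_i\{x+h\xi\nu_i:x\in\Gamma_i,\ |\xi|\le2\Lambda\}$. For large $M$ and any Borel function $\chi\ge0$,
\begin{equation}
\label{eq:tube}
M\int_{N_M}\chi\,da=\sum_i\int_{\Gamma_i}\int_{-2\Lambda}^{2\Lambda}\chi(x+h\xi\nu_i)\,|n\cdot\nu_i|\,d\xi\,d\Hd(x).
\end{equation}
By (b) and dominated convergence, the limit of $M\int_{N_M}w_M\,p$ is at most the claimed bound.

It remains to estimate $\int w_M\,p\,d\lambda_M$, where $\lambda_M=M\one_{A^M_0\setminus N_M}\,da$. By Lemma \ref{lem:env} (iv),
\[
\lambda_M\le(\Delta\psi_0^M+\Lambda d)\,da-M\one_{A_0^M\cap N_M}\,da .
\]
The first measure on the right converges vaguely to $\mu$, because $\psi_0^M\to\phi_0$ uniformly by \eqref{eq:cara}. By \eqref{eq:tube}, Fatou's lemma and the remark after \eqref{eq:profile}, every vague limit of the second is at least $2b\,\Hd|_\Gamma=\mu|_\Gamma$. So every vague limit $\lambda$ of $\lambda_M$ satisfies $\lambda\le\mu|_{\R^d\setminus\Gamma}$. Inserting a cutoff in \eqref{eq:massA} gives
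\[
\int_{|a|>R+1}p\,d\lambda_M\le\Lambda(1+2D)\int_{|a|>R}q\,da .
\]
Hence $p\lambda_M\to p\lambda$ narrowly along the corresponding subsequence.

Let $w^*_k$ be the upper semicontinuous envelope of $\sup_{M\ge k}w_M$. By (a), $w_k^*\downarrow0$ outside $J$. Along the subsequence we obtain
\[
\limsup\int w_M\,p\,d\lambda_M\le\lim_{k\to\infty}\int w_k^*\,p\,d\lambda\le C_0\int_{J\setminus\Gamma}p\,d\mu\le C_0\epsilon .\qedhere
\]
\end{proof}

\begin{proposition}
\label{prop:upper}
Let $\eta$ be an optimal plan with simple shocks, and let $u^M$ be the envelope feedback of its data. Then $\limsup_{M\to\infty}M^2(V_\infty-I[u^M])\le\Scal(\eta)$.
\end{proposition}

\begin{proof}
By \eqref{eq:linearize} and \eqref{eq:etaY},
\begin{equation}
\label{eq:two-terms}
V_\infty-I[u^M]\le\int\ell\,p\,da+\Lambda\Big(\int\|X(a)-Y(a)\|_\infty\,p\,da\Big)^2 .
\end{equation}
Fix $S>0$. We apply Lemma \ref{lem:conc} to each term.

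\emph{The loss.} Let $w_M=M\ell_{Sh}$. This function is continuous, vanishes outside $A_0^M$, and is at most $2\Lambda^2S$ by \eqref{eq:loss-id}. Suppose $K(x)=\{v\}$. By Lemma \ref{lem:basic} (ii) and (iii), $\nabla\phi_t(z)\to v$ as $(t,z)\to(0,x)$ through points where this gradient exists. By Lemma \ref{lem:env} (iii), $u_t^M(z)\to v$ as well when $M\to\infty$. So (a) follows from \eqref{eq:loss-id}.

Now let $x\in J_2$ and $\zeta=n\cdot y>0$; the other sign is symmetric. By \eqref{eq:profile}, the rescaled paths converge in $C^1([0,S])$, and
\begin{equation}
\label{eq:Zdot}
\dot Z^h_s\to\bar v+\min\{\zeta e^s,b\}\,n .
\end{equation}
The minimum in \eqref{eq:cell} is attained at $v^+$ in the limit. Thus (b) holds with $w(x,\zeta)=\frac12\int_0^S(b-|\zeta|e^s)_+^2ds$, and
\[
\int_\R w(x,\zeta)\,d\zeta=\frac{b^3}3\int_0^Se^{-s}ds\le\frac{(2b)^3}{24}.
\]
With \eqref{eq:exit}, this gives $\limsup M^2\int\ell\,p\le\Scal(\eta)+Ce^{-S/2}$.

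\emph{The interaction.} Let $w_M(a)=\|X(a)-Y(a)\|_\infty$ if $\sigma(a)\le Sh$ and $a\notin J$, and let $w_M(a)=0$ otherwise. This function vanishes outside $A_0^M$ and is at most $2\Lambda T$. If $\sigma(a)\le Sh$, then $X(a)$ is optimal on $[Sh,T]$. So, as $M\to\infty$ and such points $a$ tend to $x$, all cluster points of $X(a)$ and $Y(a)$ are optimal paths from $(0,x)$.

For $x\notin J$ there is only one such path, which gives (a). Let $x\in J_2$ and $a=x+hy$ with $n\cdot y>0$. Then $\dot Y_0(a)\to v^+$. By \eqref{eq:Zdot}, $v^-$ is not a cluster point of $\dot X_{Sh}(a)$. So both paths converge to the optimal path with initial velocity $v^+$. The other sign is symmetric, and (b) holds with $w=0$. With \eqref{eq:exit}, this gives $\limsup M\int\|X-Y\|_\infty\,p\le Ce^{-S/2}$.

Letting $S\to\infty$ and using \eqref{eq:two-terms} completes the proof.
\end{proof}

\subsection{Lower Bound for Arbitrary Lipschitz Controls}

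Without concavity, the error in \eqref{eq:linearize} could cancel the loss. We avoid this by comparing a control with modifications of its own trajectories.

\begin{proposition}
\label{prop:lower}
Let $u^M\in U_M$ along a sequence $M\to\infty$, and suppose $\Delta_M:=V_\infty-I[u^M]\le CM^{-2}$. Suppose the plans of $u^M$ converge to an optimal plan $\eta$ as in Lemma \ref{lem:compact}. Then
\[
\liminf_{M\to\infty}M^2\Delta_M\ge\Scal_2:=\frac1{24}\int_{J_2}(\diam K)^3\,p\,d\Hd ,
\]
where $K$ and $J_2$ are those of $\eta$.
\end{proposition}

\begin{proof}
Let $\phi^M$, $Y^M$ and $\ell^M$ be the adjoint function, the optimal paths and the loss for the data of the plan of $u^M$. These data converge locally uniformly to the data of $\eta$. Put $\tau=M^{-3/4}$ and $\delta=M^{-7/8}$. Call $a$ \emph{good} if $\ell^M(a)\le\delta$, and \emph{bad} otherwise.

\emph{Step 1: the bad agents have mass $o(1/M)$.} Let $\mathcal B$ be a Borel set of bad agents, and replace $X(a)$ by $Y^M(a)$ for $a\in\mathcal B$. By \eqref{eq:loss-id}, $\|X-Y^M\|_\infty\le2\Lambda T+(2T\ell^M)^{1/2}$ almost everywhere. On $\mathcal B$ this is at most $C(\ell^M/\delta)^{1/2}$. By \eqref{eq:linearize} and the Cauchy--Schwarz inequality,
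\[
\Delta_M\ge\Big(1-\frac{C\,p(\mathcal B)}\delta\Big)\int_{\mathcal B}\ell^M p\,da .
\]
So there is $c>0$ such that $p(\mathcal B)\le c\delta$ implies $p(\mathcal B)\le2\Delta_M/\delta\le CM^{-9/8}$. For large $M$ this rules out $p(\mathcal B)=c\delta$. Since $p$ has no atoms, the set of all bad agents has mass less than $c\delta$, and hence at most $CM^{-9/8}$.

\emph{Step 2: straightening the paths on $[0,\tau]$.} Define
\[
\alpha(a)=\frac{X_\tau(a)-a}\tau,\qquad E(a)=\frac12\int_0^\tau|\dot X_t(a)-\alpha(a)|^2dt,\qquad\bar E=\int E\,p\,da .
\]
Replace every path by $a+t\alpha(a)$ on $[0,\tau]$. This saves the energy $E(a)$. It moves the path by at most $\sqrt{2\tau E(a)}$ on $[0,\tau]$ and leaves the rest unchanged. Hence $\Delta_M\ge\bar E-L\sqrt{2\tau^3\bar E}$. Since $M^2\tau^3\to0$, it follows that $M^2\bar E$ is bounded and
\begin{equation}
\label{eq:straight}
\liminf M^2\Delta_M\ge\liminf M^2\bar E .
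\end{equation}

\emph{Step 3: the mean velocity of a good agent is nearly optimal.} Let $v\in\partial\phi^M_\tau(X_\tau(a))$ be the initial velocity of an optimal path from $(\tau,X_\tau(a))$. By semiconvexity,
\[
\phi^M_\tau(a+\tau v)\ge\phi^M_\tau(X_\tau)+\tau v\cdot(v-\alpha)-\tfrac\Lambda2\tau^2|v-\alpha|^2 .
\]
Bounding $\phi_0^M(a)$ from below with the path $a+tv$ on $[0,\tau]$, we obtain for large $M$
\[
\ell^M_\tau(a)\ge E+\frac\tau2(1-\Lambda\tau)|v-\alpha|^2-L\tau\big(\tau|v-\alpha|+\sqrt{2\tau E}\big)\ge\frac\tau4|v-\alpha|^2-C\tau^3 .
\]
Since $\delta/\tau\to0$, we have $|v-\alpha|\to0$ uniformly over good agents. In particular $\alpha$ is bounded on them, so $X_\tau(a)-a\to0$. By Lemma \ref{lem:basic} (iii),
\begin{equation}
\label{eq:wells}
\dist(\alpha(a),K(x))\to0\quad\text{as }M\to\infty\text{ and }a\to x\text{ with }a\text{ good}.
\end{equation}
With Step 1, this shows that $\alpha\to\nabla\phi_0$ in $p$-measure.

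\emph{Step 4: the cost of the transition.} Let $P_s(a)=u^M_{hs}(X_{hs}(a))$. This map is $Me^s$-Lipschitz, and
\[
M^2\bar E=\int_0^{M\tau}\nu_{M,s}(\R^d)\,ds,\qquad\nu_{M,s}:=\frac M2|P_s-\alpha|^2\,p\,da .
\]
Since $M\tau\to\infty$, by \eqref{eq:straight} and Fatou's lemma it suffices to prove
\begin{equation}
\label{eq:fixed-s}
\liminf_{M\to\infty}\nu_{M,s}(\R^d)\ge e^{-s}\Scal_2\qquad\text{for each }s>0 .
\end{equation}
We may assume that this lower limit is finite. Pass to a subsequence that attains it and along which $\nu_{M,s}$ converges vaguely to a measure $\nu$. Then $P_s\to\nabla\phi_0$ in $p$-measure.

Fix $x\in J_2$ with $p(x)>0$ and $K(x)=\{\bar v\pm bn\}$. For $0<b'<b$ define
\[
\Theta(v)=\frac12\int_{-\infty}^{n\cdot(v-\bar v)}(b'-|\zeta|)_+^2\,d\zeta .
\]
Let $B_r$ be a small ball centered at $x$. By \eqref{eq:wells}, for large $M$ all good $a\in B_r$ satisfy $|n\cdot(\alpha-\bar v)|\ge b'$. Hence, at almost every such $a$,
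\[
|\nabla(\Theta\circ P_s)|\le\frac{Me^s}2\big(b'-|n\cdot(P_s-\bar v)|\big)_+^2\le\frac{Me^s}2|P_s-\alpha|^2 .
\]
At bad points the left-hand side is $O(M)$, and by Step 1 they occupy a volume $o(1/M)$ in $B_r$. The total variation is lower semicontinuous in $L^1$, so
\[
\operatorname{TV}(\Theta\circ\nabla\phi_0;B_r)\le e^s\,\nu(\overline{B_r})\big/\inf_{B_r}p .
\]
As $r\to0$, the functions $\Theta(\nabla\phi_0(x+ry))$ converge in $L^1_{\rm loc}$ to $\frac13b'^3\one_{\{n\cdot y>0\}}$. We use lower semicontinuity again and let $b'\uparrow b$ to find
\[
\liminf_{r\to0}\frac{\nu(\overline{B_r})}{\omega_{d-1}r^{d-1}}\ge e^{-s}p(x)\frac{b^3}3=e^{-s}p(x)\frac{(\diam K(x))^3}{24},
\]
where $\omega_{d-1}$ is the volume of the unit ball of $\R^{d-1}$. If a Radon measure has upper $(d-1)$-density at least $\theta$ on a Borel set, then it dominates $\theta\Hd$ on that set \cite[Theorem 2.56]{AFP}. Splitting $J_2$ according to the size of the right-hand side, we obtain $\nu(\R^d)\ge e^{-s}\Scal_2$. This proves \eqref{eq:fixed-s}.
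\end{proof}

\subsection{The Limit Formula}

\begin{theorem}[Exact optimality gap]
\label{thm:main}
Suppose Assumption \ref{ass} holds, $p$ is continuous, and every optimal plan has simple shocks. Then
\[
\lim_{M\to\infty}M^2(V_\infty-V_M)=\min\{\Scal(\eta):\ \eta\text{ is an optimal plan}\}.
\]
The envelope feedback $u^M$ of any minimizing plan satisfies $V_M-I[u^M]=o(M^{-2})$. Conversely, if $u^M\in U_M$ are any controls with this property, then every narrow cluster point of their plans is an optimal plan of least shock energy.
\end{theorem}

\begin{proof}
Proposition \ref{prop:upper} gives $\limsup M^2(V_\infty-V_M)\le\inf\Scal<\infty$. Take any $u^M\in U_M$ with $V_M-I[u^M]=o(M^{-2})$. By Lemma \ref{lem:compact}, every sequence $M\to\infty$ has a subsequence along which the plans converge to an optimal plan $\eta$. Along it, Proposition \ref{prop:lower} gives $\liminf M^2(V_\infty-V_M)\ge\Scal(\eta)$. So $\eta$ minimizes $\Scal$, and the limit exists and equals the minimum. The claim on the envelope feedback now follows from Proposition \ref{prop:upper}.
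\end{proof}

For concave rewards, the order of the gap is determined without any hypothesis on the shocks.

\begin{theorem}[Concave rewards]
\label{thm:concave}
Suppose Assumption \ref{ass} holds, $p$ is continuous, and $F$ and $G$ are concave. Let $\eta$ be an optimal plan. If $\Scal(\eta)=0$, then $V_\infty-V_M=o(M^{-2})$. If $\Scal(\eta)>0$, then $cM^{-2}\le V_\infty-V_M\le CM^{-2}$ for some $c,C>0$ and all large $M$.
\end{theorem}

\begin{proof}
If $\Scal(\eta)=0$, then $\eta$ has simple shocks, and Proposition \ref{prop:upper} applies. Suppose $\Scal(\eta)>0$. The upper bound is Theorem \ref{thm:dim} (ii). Let $u^M\in U_M$ be any sequence, and use the data of $\eta$. By concavity, $V_\infty-I[u^M]\ge\int\ell\,p\ge\int\ell_h\,p$. We claim that
\begin{equation}
\label{eq:positive}
\liminf_{M\to\infty}\int_{|y|<1}M\ell_h(x+hy)\,dy>0\qquad\text{for every }x\in J .
\end{equation}
Otherwise, along a subsequence, the integrand tends to $0$ for almost every $y$. By \eqref{eq:loss-id}, the rescaled paths $Z^h$ then stay bounded on $[0,1]$ for almost every $y$. Formula \eqref{eq:cell} forces $Z^h_1\to y+\nabla\Phi_0(y)$ almost everywhere in the unit ball. The maps $y\mapsto Z^h_1$ are $e$-Lipschitz, whereas $\nabla\Phi_0$ is $0$-homogeneous and not constant. This contradiction proves \eqref{eq:positive}.

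By \eqref{eq:mu}, there is a compact set $\Gamma\subset J\cap\{p>0\}$ with $\mu(\Gamma)>0$. Since $\phi_0$ is Lipschitz, $\mu$ gives mass at most $Ch^{d-1}$ to any ball of radius $h\le1$. By Fubini's theorem, for large $M$,
\[
\int_\Gamma\int_{|y|<1}M\ell_h(x+hy)\,dy\,d\mu(x)\le CM^2\int\ell_h\,p\,da .
\]
Fatou's lemma and \eqref{eq:positive} give the lower bound.
\end{proof}

We finish by examining the hypothesis of Theorem \ref{thm:main}.

\begin{proposition}
\label{prop:generic}
Let $F(\rho)=\int f\,d\rho$ and $G(\rho)=\int g\,d\rho$, with $f$ and $g$ Lipschitz and semiconvex. Then the optimal plan has simple shocks for all but countably many $T>0$.
\end{proposition}

\begin{proof}
Let $\varphi(T,x)$ be the value of $\phi_0(x)$ for the horizon $T$, so that $\phi_t=\varphi(T-t,\cdot)$. Rescaling time gives
\[
\varphi(T,x)=\sup_{\xi_0=0}\Big\{T\int_0^1f(x+\xi_r)\,dr-\frac1{2T}\int_0^1|\dot\xi_r|^2dr+g(x+\xi_1)\Big\},
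\]
and locally in $T$ we may restrict to uniformly bounded $\dot\xi$. So $\varphi$ is locally semiconvex on $(0,\infty)\times\R^d$. For such a function of $d+1$ variables, the set $\Sigma=\{\dim\partial\varphi\ge2\}$ is countably $\Hd$-rectifiable \cite{AAC}. It is therefore $\sigma$-finite for $\Hd$, and all but countably many of its slices at fixed $T$ are $\Hd$-null.

If $(T,x)\notin\Sigma$, the directional derivative of $\varphi$ at $(T,x)$ is a maximum of two linear functions. By Lemma \ref{lem:blowup}, $\Phi_1$ is a maximum of two affine functions. But $\Phi_1(y)=\frac12|y|^2-\frac12\dist(y,K(x))^2$ has gradient $v$ at every $v\in K(x)$. Hence $\#K(x)\le2$.
\end{proof}

\begin{example}[Interacting agents with two targets]
Suppose that each $F'[\mu]$ is $L$-semiconcave, that each $G'[\mu]$ is a maximum of two $L$-semiconcave functions, and that $\Lambda T<1$. On paths with a given starting point, $j_0$ is then a maximum of two strictly concave functionals. So $\#K\le2$ everywhere, and Theorem \ref{thm:main} applies, whether the interaction is repulsive or attractive.

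The simplest case is $F=0$ and $g(x)=|x_1|$. Then $\phi_t=|x_1|+(T-t)/2$, and the envelope feedback is $\max\{-1,\min\{Mx_1,1\}\}\,e_1$. For the standard Gaussian,
\[
V_\infty-V_M=\frac{1+o(1)}{3\sqrt{2\pi}\,M^2}.
\]
\end{example}

\begin{example}[A shock that is not simple]
Let $d=T=1$, $F=0$ and $p(0)>0$. Let $\phi_t(x)=x^2/(2t)$ for $|x|<t$ and $\phi_t(x)=|x|-t/2$ otherwise. This is the adjoint function for $g=\phi_1$. Here $K(0)=[-1,1]$ and $\Scal=p(0)/3$. The envelope feedback equals $\phi_t'$ for $t\ge1/M$. For $t<1/M$ it equals $\max\{-1,\min\{Mx,1\}\}$. At those times $|u_t-\phi_t'|\le(1-M|x|)_+$, and $\rho_t(x)=e^{-Mt}p(e^{-Mt}x)$ for $|x|\le1/M$. By \eqref{eq:loss-id},
\[
\limsup_{M\to\infty}M^2(V_\infty-V_M)\le(1-e^{-1})\,\Scal<\Scal .
\]
So the hypothesis of Theorem \ref{thm:main} cannot be removed.
\end{example}

\section{Conclusion}

We have determined the reward lost by imposing a Lipschitz bound in probability density control. For simple shocks its leading term is $M^{-2}$ times an explicit surface energy. The envelope feedback attains this term, and the energy decides which unconstrained solutions can arise as $M\to\infty$. For a Gaussian swarm and a fixed accuracy, the Lipschitz constant that is needed grows only logarithmically with the dimension.

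Two points remain open. For interacting agents, we have not shown that simple shocks are generic. Also, when $M$ is of smaller order than $d$ but exceeds $d^{\theta}$ for every fixed $\theta<1$, the upper and lower bounds of Theorem \ref{thm:dim} may differ by a factor of order up to $\log d$.

\begin{thebibliography}{99}
\small

\bibitem{AAC} G.~Alberti, L.~Ambrosio, and P.~Cannarsa. On the singularities of convex functions. \emph{Manuscripta Math.}, 76, 1992.

\bibitem{AFP} L.~Ambrosio, N.~Fusco, and D.~Pallara. \emph{Functions of Bounded Variation and Free Discontinuity Problems}. Oxford University Press, 2000.

\bibitem{AGS} L.~Ambrosio, N.~Gigli, and G.~Savar\'e. \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}. Birkh\"auser, second edition, 2008.

\bibitem{Be} P.~Bernard. Existence of $C^{1,1}$ critical sub-solutions of the Hamilton--Jacobi equation on compact manifolds. \emph{Ann. Sci. \'Ec. Norm. Sup\'er.}, 40, 2007.

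\bibitem{BR19} B.~Bonnet and F.~Rossi. The Pontryagin maximum principle in the Wasserstein space. \emph{Calc. Var. Partial Differential Equations}, 58, 2019.

\bibitem{BR21} B.~Bonnet and F.~Rossi. Intrinsic Lipschitz regularity of mean-field optimal controls. \emph{SIAM J. Control Optim.}, 59, 2021.

\bibitem{CS} P.~Cannarsa and C.~Sinestrari. \emph{Semiconcave Functions, Hamilton--Jacobi Equations, and Optimal Control}. Birkh\"auser, 2004.

\bibitem{CLOS} G.~Cavagnari, S.~Lisini, C.~Orrieri, and G.~Savar\'e. Lagrangian, Eulerian and Kantorovich formulations of multi-agent optimal control problems: equivalence and Gamma-convergence. \emph{J. Differential Equations}, 322, 2022.

\bibitem{DMR} M.~Duprez, M.~Morancey, and F.~Rossi. Approximate and exact controllability of the continuity equation with a localized vector field. \emph{SIAM J. Control Optim.}, 57, 2019.

\bibitem{FM} I.~Fonseca and S.~M\"uller. Quasi-convex integrands and lower semicontinuity in $L^1$. \emph{SIAM J. Math. Anal.}, 23, 1992.

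\bibitem{FLOS} M.~Fornasier, S.~Lisini, C.~Orrieri, and G.~Savar\'e. Mean-field optimal control as Gamma-limit of finite agent controls. \emph{European J. Appl. Math.}, 30, 2019.

\bibitem{FS} M.~Fornasier and F.~Solombrino. Mean-field optimal control. \emph{ESAIM Control Optim. Calc. Var.}, 20, 2014.

\bibitem{GY} N.~Gaby and X.~Ye. Maximum principle of optimal probability density control. arXiv:2505.18362, 2025.

\bibitem{JK} W.~Jin and R.~V. Kohn. Singular perturbation and the energy of folds. \emph{J. Nonlinear Sci.}, 10, 2000.

\bibitem{KK} B.~Kirchheim and J.~Kristensen. Differentiability of convex envelopes. \emph{C. R. Acad. Sci. Paris S\'er. I}, 333, 2001.

\bibitem{KV} K.~Kunisch and D.~V\'asquez-Varas. Smooth approximation of feedback laws for infinite horizon control problems with non-smooth value functions. arXiv:2312.11981, 2023.

\bibitem{LL} J.-M. Lasry and P.-L. Lions. A remark on regularization in Hilbert spaces. \emph{Israel J. Math.}, 55, 1986.

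\bibitem{MM} L.~Modica and S.~Mortola. Un esempio di $\Gamma^-$-convergenza. \emph{Boll. Un. Mat. Ital. B}, 14, 1977.

\bibitem{TRZM} P.~Tsimpos, Z.~Ren, J.~Zech, and Y.~Marzouk. Optimal scheduling of dynamic transport. In \emph{Conference on Learning Theory}, 2025. arXiv:2504.14425.

\end{thebibliography}

\end{document}
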